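# A Short Convergence Proof for Kuno's Outer Approximation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Kuno's outer approximation method for minimizing a composite function $f(g(\cdot))$ on a compact set, where $f$ is continuous and coordinatewise increasing. His main theorem says that the method, with fixed positive weights, is finite for every positive tolerance, and that in an infinite run every accumulation point is globally optimal. We obtain both assertions by one substitution and one passage to the limit in the inequality defining a cut. The proof needs continuity of $g$ but no convexity. We also prove convergence of the branch-and-bound version for convex $g$ and a convex feasible set, when the weights are bounded and bounded away from zero.

**Key words:** Global optimization, composite function, outer approximation, monotonic optimization, convergence proof.

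## 1. Introduction

In [3], Kuno extended outer approximation from multiplicative programs to the minimization of $f(g(x))$ on a compact convex set, where $g:\mathbb R^n\to\mathbb R^p$ is convex and $f$ is continuous and coordinatewise increasing. His method works in $\mathbb R^p$, solving a minimax problem and removing a translated orthant at each iteration. The proof of its convergence [3, Theorem 3.3] rests on the optimal value of the minimax problem as a function of the current point. Two lemmas show that this function is convex, and so continuous, determine its sign, and establish that the cut separates the current point from the feasible region. An argument by contradiction then gives the theorem.

Cuts of the same shape occur in Tuy's polyblock method [5], which has a short convergence proof of another kind. In the recent version by Rashwan [4, Theorem 1], one first bounds all sides of a removed box from below by a multiple of the projection distance. If that distance did not tend to zero, a bounded region would contain infinitely many disjoint cubes of equal size. Once this is excluded, one passes to the accumulation points.

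In this paper, we will show that Kuno's theorem needs neither the value function nor an estimate of what a cut removes. We write the cut in terms of the *solution* of the minimax problem. An accumulation point satisfies every cut, so we may substitute it and take a limit. The result says directly that the point is feasible, and both assertions of the theorem follow. The feasible set need only be compact and $g$ continuous.

Taking limits in cuts goes back at least to Kelley [2], and Kuno does so too, after proving his lemmas. Following the iterates and the subproblem solutions along a common subsequence is familiar from the semi-infinite programming method of Blankenship and Falk [1]. We claim no novelty for these devices. Our observation is that, with the cut written as in (3.1) below, they are all that is needed.

Section 2 sets up the problem in $\mathbb R^p$. Section 3 describes the algorithm and proves the main theorem. Section 4, on which that proof does not depend, treats variable weights and the branch-and-bound version, whose convergence is stated without proof in [3, Theorem 4.5]. For the latter we keep Kuno's convexity assumptions and require positive lower and upper bounds on the weights.

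## 2. The Problem and Its Master Problem

Inequalities between vectors are understood coordinatewise. Let $X\subset\mathbb R^n$ be nonempty and compact, and let $g:X\to\mathbb R^p$ and $f:\mathbb R^p\to\mathbb R$ be continuous. We consider

$$
\text{(P)}\qquad \text{minimize } f(g(x)) \quad\text{subject to } x\in X,
$$

and denote its optimal value by $f^*$. Let $\check x^j$ minimize $g_j$ on $X$, let $\ell_j=g_j(\check x^j)$, and let $B=\prod_j[\ell_j,\max_X g_j]$. We assume that

$$
f(y)<f(y')\quad\text{if } y\in B,\ y\le y' \text{ and } y\ne y'. \tag{2.1}
$$

Kuno assumes in addition that $X$ is convex, that $g$ is convex on $\mathbb R^n$, and that (2.1) holds for all $y$ in an open set $S\supset B$. Our setting therefore includes his.

Following [3], put

$$
f_j(t)=f(\ell_1,\dots,\ell_{j-1},t,\ell_{j+1},\dots,\ell_p),\qquad v=\min_j f(g(\check x^j)),
$$

$$
u_j=\max\{t\mid f_j(t)\le v\},\qquad j=1,\dots,p.
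$$

As in [3], these maxima are taken to exist, since the algorithms begin by computing them. Let $Y_0=\{y\mid \ell\le y\le u\}$. The master problem is

$$
\text{(MP)}\qquad \text{minimize } f(y)\quad\text{subject to } y\in Y=\{y\in Y_0\mid g(x)\le y \text{ for some } x\in X\}.
$$

For completeness we verify Kuno's reduction of (P) to (MP).

**Lemma 2.1.** *If $x^*$ solves (P), then $g(x^*)\in Y$. The optimal value of (MP) is $f^*$.*

*Proof:* By (2.1), $f_j(g_j(x^*))\le f(g(x^*))\le v$ for each $j$. Thus $\ell\le g(x^*)\le u$, and $g(x^*)$ is a point of $Y$ with value $f^*$. Conversely, if $x\in X$ and $g(x)\le y$, then $f^*\le f(g(x))\le f(y)$. □

## 3. Convergence of the Outer Approximation Algorithm

### 3.1. Form of the cut

Fix a weighting vector $c>0$ and let

$$
\phi(y)=\max_j c_jy_j .
$$

This function is continuous and nondecreasing, and $\phi(y)\le0$ means $y\le0$. Given a point $y^k$, consider the minimax problem

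$$
(\mathrm Q_k)\qquad \text{minimize } \phi(g(x)-y^k)\quad\text{subject to } x\in X,\ g(x)\le u.
$$

Its feasible set is compact, and nonempty by Lemma 2.1. Let $x^k$ be any optimal solution and $z_k$ the optimal value. Kuno deletes from the current relaxation $Y_k$ all points $y$ such that $c_j(y_j-y^k_j)<z_k$ for every $j$. What remains is exactly

$$
Y_{k+1}=\{y\in Y_k\mid \phi(g(x^k)-y^k)\le\phi(y-y^k)\}. \tag{3.1}
$$

### 3.2. The algorithm and the main theorem

With a tolerance $\epsilon\ge0$, Algorithm 1 of [3] thus takes the following form.

**Algorithm 1.**

*Step 0.* Form $Y_0$ and set $k=0$.

*Step 1.* Find a minimizer $y^k$ of $f$ on $Y_k$ and a solution $x^k$ of $(\mathrm Q_k)$.

*Step 2.* Stop if $f(g(x^k))-f(y^k)\le\epsilon$.

*Step 3.* Define $Y_{k+1}$ by (3.1), increase $k$ by one, and go to Step 1. □

**Theorem 3.1.** *Under the assumptions of Section 2, Algorithm 1 stops after finitely many iterations when $\epsilon>0$. When $\epsilon=0$ and it does not stop, every accumulation point of $\{y^k\}$ is a global minimizer of (MP). Whenever it stops, $f(g(x^k))\le f^*+\epsilon$.*

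*Proof:* If $y\in Y$, then $g(x)\le y\le u$ for some $x\in X$, and so

$$
\phi(g(x^k)-y^k)\le\phi(g(x)-y^k)\le\phi(y-y^k).
$$

Hence each of the compact sets $Y_k$ contains $Y$. Therefore $y^k$ exists and $f(y^k)\le f^*$, which gives the last assertion.

Suppose the run is infinite. Let $\bar y$ be any accumulation point of $\{y^k\}$; there is one because $Y_0$ is compact. Since $X$ is compact, $(x^k,y^k)\to(\bar x,\bar y)$ along a subsequence, for some $\bar x\in X$. The sets $Y_k$ are closed and nested, so $\bar y$ belongs to all of them. Substituting it in (3.1), we have

$$
\phi(g(x^k)-y^k)\le\phi(\bar y-y^k)\quad\text{for all } k. \tag{3.2}
$$

In the limit along the subsequence this reads $\phi(g(\bar x)-\bar y)\le0$, that is,

$$
g(\bar x)\le\bar y. \tag{3.3}
$$

Thus $\bar y\in Y$, and $\bar y$ is optimal because $f(\bar y)\le f^*$. Moreover, the test in Step 2 always fails, so the same limit gives $\epsilon\le f(g(\bar x))-f(\bar y)$. The right-hand side is at most zero by (3.3) and (2.1). An infinite run is therefore possible only for $\epsilon=0$. □

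This proves [3, Theorem 3.3] in full. We did not need to know the sign of $z_k$, how $z_k$ depends on $y^k$, or even that the cut removes $y^k$.

## 4. Variants of the Algorithm

### 4.1. Variable weighting vectors

Let iteration $k$ use its own weighting vector $c^k$, and assume that for some constants $\alpha$ and $\beta$,

$$
0<\alpha\le c^k_j\le\beta\quad\text{for all } j \text{ and } k. \tag{4.1}
$$

Theorem 3.1 remains true. In its proof we choose the subsequence so that $c^k$ also converges. The limiting weights are positive, and (3.2) again yields (3.3).

Kuno proposes $c^k=c(y^k)$, where $c(\cdot)$ is the gradient of $f$ or a vector of difference quotients, and he relies on its continuity and positivity. Condition (4.1) holds whenever $c(\cdot)$ has these two properties on $Y_0$. This is so for both of his rules if $Y_0\subset S$.

### 4.2. The branch-and-bound version

Algorithm 2 of [3] keeps a list of lower corners of boxes and applies each cut to the selected box only. We write $e^j$ for the $j$th unit vector.

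**Algorithm 2.**

*Step 0.* Let the list consist of $\ell$, and set $k=0$.

*Step 1.* Remove from the list a point $y^k$ with the least value of $f$. Solve $(\mathrm Q_k)$ with weights $c^k$ to obtain $x^k$ and $z_k$.

*Step 2.* Let $v_k=\min_{i\le k}f(g(x^i))$. Stop if $v_k-f(y^k)\le\epsilon$.

*Step 3.* For each $j$ with $y^k_j+z_k/c^k_j<u_j$, add $y^k+(z_k/c^k_j)e^j$ to the list. Increase $k$ by one and go to Step 1. □

Kuno's initial incumbent value $f(u)$ can be omitted, since $f(g(x^0))\le f(u)$. If $z_k\le0$, then $g(x^k)\le y^k$ and the algorithm stops. Hence Step 3 always raises a coordinate, and all listed points lie in $Y_0$.

The strict inequality in Step 3 discards boxes contained in the upper boundary of $Y_0$. We use convexity only to check that this does no harm.

**Lemma 4.1.** *Suppose $X$ and $g$ are convex. At every iteration of Algorithm 2 the list is nonempty on entering Step 1, and $f(y^k)\le f^*$.*

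*Proof:* The assertion is clear for $k=0$. Continuity and the maximality of $u_j$ give $f_j(u_j)=v$. If $u_j=\ell_j$ for some $j$, then $v=f(\ell)$, so $g(\check x^q)=\ell$ for some $q$ by (2.1). In that case $z_0\le0$ and the algorithm stops at once. We may therefore assume $\ell<u$.

A solution $x^*$ of (P) is a limit of points $x\in X$ with $g(x)<u$. Indeed, we know that $g(x^*)\le u$. If $g_j(x^*)=u_j$ for some $j$, then $f(g(x^*))\le v=f_j(u_j)$ and (2.1) force $g_i(x^*)=\ell_i<u_i$ for all $i\ne j$. By convexity and continuity, $g((1-t)x^*+t\check x^j)<u$ for small $t>0$.

For any $x\in X$ with $g(x)<u$, each Step 1 begins with a listed point $a\le g(x)$. Initially we take $a=\ell$. If $a$ is removed as $y^k$, the definition of $z_k$ provides an index $j$ with

$$
y^k_j+z_k/c^k_j\le g_j(x)<u_j,
$$

and Step 3 supplies a replacement. Since $a\in B$, the selection rule and (2.1) give $f(y^k)\le f(a)\le f(g(x))$. Now let $x\to x^*$. □

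**Theorem 4.2.** *In addition to the assumptions of Section 2, suppose that $X$ and $g$ are convex and that (4.1) holds. Then Algorithm 2 stops after finitely many iterations when $\epsilon>0$. When $\epsilon=0$ and it does not stop, every accumulation point of $\{y^k\}$ is a global minimizer of (MP). Whenever it stops, $v_k\le f^*+\epsilon$.*

*Proof:* The last assertion follows from Lemma 4.1. Suppose the run is infinite. Each $y^k$ is obtained from $\ell$ by a chain of moves made in Step 3; let $d_k$ be their number. At most $p^d$ iterations have $d_k=d$, so $d_k\to\infty$.

The lengths of the moves in a chain add up to at most $L=\sum_j(u_j-\ell_j)$. For $k\ge1$, one of the moves leading to $y^k$, made at an iteration $i=i(k)<k$, therefore has length at most $L/d_k$. Then $z_i\le\beta L/d_k$ and $y^i\le y^k$, whence

$$
g_j(x^{i})\le y^i_j+\frac{z_i}{c^i_j}\le y^k_j+\frac{\beta L}{\alpha d_k},\qquad j=1,\dots,p. \tag{4.2}
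$$

Let $\bar y$ be any accumulation point of $\{y^k\}$, and take a subsequence along which $(x^{i(k)},y^k)\to(\bar x,\bar y)$. By (4.2), $g(\bar x)\le\bar y$. Hence $\bar y\in Y$, and $\bar y$ is optimal by Lemma 4.1. Finally,

$$
\epsilon<v_k-f(y^k)\le f(g(x^{i(k)}))-f(y^k)
$$

gives $\epsilon\le f(g(\bar x))-f(\bar y)\le0$ in the limit. □

### 4.3. An example

Algorithm 2 calls for its own argument because a later iterate may violate an earlier cut. Let $p=n=3$ and

$$
X=\{x\ge0\mid x_1+x_2+x_3=1\},\qquad g(x)=x,\qquad f(y)=y_1+y_2+y_3,
$$

with $c^k=(1,1,1)$ and $\epsilon=0$. Then $\ell=0$, $u=(1,1,1)$ and $z_k=(1-f(y^k))/3$. A point reached in $d$ moves has value $1-(2/3)^d$, while $v_k=1$. The run is therefore infinite, and the points are selected in order of depth.

In particular, both $a=(1/3,\,2/9,\,0)$ and $b=(2/9,\,1/3,\,0)$ are selected, each with minimax value $4/27$. Since

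$$
\phi(a-b)=\phi(b-a)=1/9<4/27,
$$

whichever comes second violates the cut generated by the first.
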